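\documentclass[11pt]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}

\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the error estimate for the continuous Kaiser--Bessel regularized Shannon sampling formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kircheis, Potts, and Tasche gave an exponentially decaying bound for the uniform error of the Shannon sampling formula regularized with the continuous Kaiser--Bessel window function. It applies to bandlimited functions in $L^2(\R)$, truncation parameters $m\ge2$, and oversampling parameters $\lambda\ge\frac1{m-1}$. We present a short proof of this bound in the whole parameter range. By averaging the sampling theorem over modulations, we write the error as the tail of an exact sampling series, and then we estimate this tail directly. The Fourier transform of the compactly supported window function is not used, and no step relies on numerical tests. The proof also replaces a quadratic factor in the bound by an absolute constant.

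\medskip
AMS \emph{Subject Classifications}: 94A20, 41A25.
\end{abstract}

\section{Introduction}

Shannon's sampling theorem recovers a bandlimited function from infinitely many equidistant samples. For $N>0$, let $\mathcal B_{N/2}(\R)$ be the space of continuous functions $f\in L^2(\R)$ whose Fourier transform
\[
\hat f(v)\coloneqq\int_\R f(t)\,\e^{-2\pi\ii tv}\dd t
\]
vanishes outside $\big[-\frac N2,\frac N2\big]$. Put $\sinc x\coloneqq\frac{\sin x}{x}$ and $\sinc 0\coloneqq1$. The sampling theorem \cite{Shannon} says that for $L>0$ each $g\in\mathcal B_{L/2}(\R)$ has the absolutely convergent expansion
\begin{equation}\label{eq:Shannon}
g(t)=\sum_{k\in\Z}g\big(\tfrac kL\big)\,\sinc(L\pi t-\pi k)\,,\quad t\in\R\,.
\end{equation}

An accurate formula with few samples is obtained by oversampling and by multiplying the $\sinc$ function with a compactly supported window function. Throughout, let $N\in\N$, $\lambda>0$, $m\in\N\setminus\{1\}$, and
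\begin{equation}\label{eq:parameters}
L\coloneqq N(1+\lambda)\,,\qquad a\coloneqq\frac{\pi(L-N)}{L}\in(0,\pi)\,,\qquad \beta\coloneqq am=\frac{\pi m\lambda}{1+\lambda}\,.
\end{equation}
We use the Bessel functions
\[
I_0(y)\coloneqq\sum_{n=0}^\infty\frac{(y^2/4)^n}{(n!)^2}\,,\qquad J_0(y)\coloneqq\sum_{n=0}^\infty\frac{(-y^2/4)^n}{(n!)^2}\,.
\]
The \emph{continuous Kaiser--Bessel window function} is
\[
\varphi_{\mathrm{cKB}}(t)\coloneqq\frac{I_0\big(\beta\sqrt{1-(Lt/m)^2}\,\big)-1}{I_0(\beta)-1}\quad\text{for }|t|\le\tfrac mL\,,\qquad \varphi_{\mathrm{cKB}}(t)\coloneqq0\quad\text{otherwise},
\]
and the associated \emph{regularized Shannon sampling formula} reads
\begin{equation}\label{eq:R}
(R_{\mathrm{cKB},m}f)(t)\coloneqq\sum_{k\in\Z}f\big(\tfrac kL\big)\,\sinc(L\pi t-\pi k)\,\varphi_{\mathrm{cKB}}\big(t-\tfrac kL\big)\,,\quad t\in\R\,.
\end{equation}

Kircheis, Potts, and Tasche \cite{KPT} compared window functions in time domain and in frequency domain. Their main new error estimate \cite[Theorem~4.3]{KPT} states that for $f\in\mathcal B_{N/2}(\R)$ and $\lambda\ge\frac1{m-1}$, i.e., for $\beta\ge\pi$, one has
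\begin{equation}\label{eq:KPT}
\|f-R_{\mathrm{cKB},m}f\|_{C_0(\R)}\le\frac{7\beta}{4}\Big(1+\frac{4\beta}{\pi}\Big)\sqrt N\,\e^{-\beta}\,\|f\|_{L^2(\R)}\,,
\end{equation}
where $\|\cdot\|_{C_0(\R)}$ is the maximum norm on $\R$. Their proof works in frequency domain, and two of its steps are checked numerically. The subsequent paper \cite{KPTremarks} is devoted to replacing such numerical steps by proofs, again in frequency domain.

In this paper we prove \eqref{eq:KPT} in time domain. Under the same assumptions we even obtain the constant $22$ in place of $\frac{7\beta}4\big(1+\frac{4\beta}\pi\big)$. Apart from \eqref{eq:Shannon}, we quote only the textbook inequality
\begin{equation}\label{eq:J0}
|J_0(y)|\le\min\{1,\,y^{-1/2}\}\,,\quad y>0\,,
\end{equation}
see \cite[Theorem~7.31.2]{Szego} for the decay, or Remark~\ref{rem:J0} for a direct verification.

The underlying idea is classical: a \emph{bandlimited} factor can be inserted into an oversampled Shannon series without any error, so that only a tail has to be estimated. This goes back to Helms and Thomas \cite{HT} and was developed by Jagerman \cite{Ja} and Knab \cite{Knab79,Knab83}. Closest to our argument is Knab's treatment of a $\cosh$-type window function, which is reviewed in \cite[Section~1]{CZ}. The function $\varphi_{\mathrm{cKB}}$ is not bandlimited, but on its support it agrees with a bandlimited function, and hence this idea applies to \eqref{eq:R}. We combine it with a tail estimate that is uniform in $\lambda$, as required for the factor $\sqrt N$ in \eqref{eq:KPT}.

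The paper has three further sections. In Section~\ref{sec:identity} we derive an exact formula for the error, and in Section~\ref{sec:estimate} we deduce \eqref{eq:KPT} from it. Section~\ref{sec:comparison} compares the proof with the earlier ones.

\section{Representation of the approximation error}\label{sec:identity}

First we show that the error is a series over those samples which \eqref{eq:R} does not use.

\begin{lemma}\label{lem:identity}
Let $f\in\mathcal B_{N/2}(\R)$, with parameters as in \eqref{eq:parameters}. Fix $t\in\R$ and write $x_k\coloneqq Lt-k$.\\
Then we have
\begin{equation}\label{eq:identity}
f(t)-(R_{\mathrm{cKB},m}f)(t)=\frac1{I_0(\beta)-1}\sum_{|x_k|>m}f\big(\tfrac kL\big)\,\sinc(\pi x_k)\,\Big[J_0\Big(a\sqrt{x_k^2-m^2}\,\Big)-1\Big]\,.
\end{equation}
\end{lemma}

\begin{proof}
For $x,\theta\in\R$ we have $\beta\cos\theta+\ii ax\sin\theta=\frac a2(m+x)\,\e^{\ii\theta}+\frac a2(m-x)\,\e^{-\ii\theta}$. Multiplying the exponential series of the two terms on the right and integrating gives the classical formula
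\begin{equation}\label{eq:K}
K(x)\coloneqq\frac1{2\pi}\int_{-\pi}^{\pi}\e^{\beta\cos\theta}\,\e^{\ii ax\sin\theta}\dd\theta=\sum_{n=0}^\infty\frac{\big(a^2(m^2-x^2)/4\big)^n}{(n!)^2}\,.
\end{equation}
Thus $K(x)=I_0\big(a\sqrt{m^2-x^2}\big)$ for $|x|\le m$, and $K(x)=J_0\big(a\sqrt{x^2-m^2}\big)$ for $|x|>m$.

The function $g(s)\coloneqq f(s)\,\e^{\ii aL(t-s)\sin\theta}$ belongs to $\mathcal B_{L/2}(\R)$, because the modulation shifts the spectrum by at most $\frac{aL}{2\pi}=\frac{L-N}2$. Hence \eqref{eq:Shannon} yields
\[
f(t)=\sum_{k\in\Z}f\big(\tfrac kL\big)\,\sinc(\pi x_k)\,\e^{\ii ax_k\sin\theta}\,.
\]
This series converges absolutely, and the moduli of its terms do not depend on $\theta$. So we may multiply by $\frac1{2\pi}(\e^{\beta\cos\theta})$ and integrate term by term over $[-\pi,\pi]$. Subtracting from the result the series for $\theta=0$, we obtain
\[
\big(I_0(\beta)-1\big)\,f(t)=\sum_{k\in\Z}f\big(\tfrac kL\big)\,\sinc(\pi x_k)\,\big[K(x_k)-1\big]\,.
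\]
The terms with $|x_k|\le m$ add up to $\big(I_0(\beta)-1\big)(R_{\mathrm{cKB},m}f)(t)$, which proves \eqref{eq:identity}.
\end{proof}

\section{Exponential decay of the approximation error}\label{sec:estimate}

The exponential decay is already visible in the denominator of \eqref{eq:identity}. It remains to bound the series. Its Bessel part is estimated termwise. The other part is the tail of the plain Shannon series, where oversampling is well known to cause cancellation, cf.\ \cite{HT,Brown}.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal B_{N/2}(\R)$, with parameters as in \eqref{eq:parameters}, where $\lambda>0$ is arbitrary.\\
Then we have
\begin{equation}\label{eq:main}
\|f-R_{\mathrm{cKB},m}f\|_{C_0(\R)}\le\frac{\sqrt N}{I_0(\beta)-1}\,\Big(\frac2{\sqrt\beta}+\frac4\beta\Big)\,\|f\|_{L^2(\R)}\,.
\end{equation}
\end{theorem}

\begin{proof}
Put $M\coloneqq\|\hat f\|_{L^1(\R)}$. Then $|f|\le M$ by Fourier inversion, and $M\le\sqrt N\,\|f\|_{L^2(\R)}$ by the Cauchy--Schwarz inequality and the Parseval equality.

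The series in \eqref{eq:identity} consists of two tails, $x_k>m$ and $x_k<-m$. We enumerate either of them as $k_j=k_0\pm j$, $j\ge0$, such that $y_j\coloneqq|x_{k_j}|=y_0+j>m+j$. Since $\sin(\pi y_j)=(-1)^j\sin(\pi y_0)$, this tail equals $\frac{\sin(\pi y_0)}{\pi}\,(A-B)$, where
\[
A\coloneqq\sum_{j=0}^\infty\frac{u_j}{y_j}\,J_0\Big(a\sqrt{y_j^2-m^2}\,\Big)\,,\qquad B\coloneqq\sum_{j=0}^\infty\frac{u_j}{y_j}\,,\qquad u_j\coloneqq(-1)^jf\big(\tfrac{k_j}L\big)\,.
\]
From \eqref{eq:J0}, $y_j^2-m^2>j^2$, and $\beta<\pi m$ it follows that
\[
|A|\le\frac Mm+\sum_{j=1}^\infty\frac{M}{(m+j)\sqrt{aj}}\le\frac Mm+\int_0^\infty\frac{M\dd s}{(m+s)\sqrt{as}}\le\frac{\pi M}\beta+\frac{\pi M}{\sqrt\beta}\,.
\]
By Fourier inversion and the geometric sum formula, the sums $U_n\coloneqq u_0+\dots+u_n$ satisfy
\[
|U_n|\le\int_{-N/2}^{N/2}|\hat f(v)|\,\bigg|\sum_{j=0}^n\big(-\e^{\pm2\pi\ii v/L}\big)^j\bigg|\dd v\le\frac M{\cos\frac{\pi N}{2L}}=\frac M{\sin\frac a2}\le\frac{\pi M}a\,.
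\]
Therefore summation by parts gives
\[
|B|=\bigg|\sum_{n=0}^\infty U_n\Big(\frac1{y_n}-\frac1{y_{n+1}}\Big)\bigg|\le\frac{\pi M}{a\,y_0}\le\frac{\pi M}\beta\,.
\]
Thus each of the two tails has modulus at most $M\big(\frac1{\sqrt\beta}+\frac2\beta\big)$, and \eqref{eq:main} follows.
\end{proof}

Now we only have to express \eqref{eq:main} in terms of $\e^{-\beta}$.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, assume that $\lambda\ge\frac1{m-1}$.\\
Then we have
\[
\|f-R_{\mathrm{cKB},m}f\|_{C_0(\R)}\le22\,\sqrt N\,\e^{-m\pi\lambda/(1+\lambda)}\,\|f\|_{L^2(\R)}\,.
\]
In particular, the estimate \eqref{eq:KPT} holds.
\end{corollary}

\begin{proof}
The assumption means that $\beta\ge\pi$. By \eqref{eq:K} with $x=0$ and $\e^{\beta\cos\theta}\ge\e^\beta\big(1-\frac{\beta\theta^2}2\big)$,
\[
I_0(\beta)\ge\frac{\e^\beta}\pi\int_0^{\sqrt{2/\beta}}\Big(1-\frac{\beta\theta^2}2\Big)\dd\theta=\frac{2\sqrt2}{3\pi}\,\frac{\e^\beta}{\sqrt\beta}>\frac3{10}\,\frac{\e^\beta}{\sqrt\beta}\,.
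\]
Since $I_0(\beta)\ge1+\frac{\beta^2}4>3$, this implies $I_0(\beta)-1>\frac23\,I_0(\beta)>\frac{\e^\beta}{5\sqrt\beta}$. We insert this into \eqref{eq:main} and conclude by
\[
10+\frac{20}{\sqrt\beta}<22<\frac{35\pi}4\le\frac{7\beta}4\Big(1+\frac{4\beta}\pi\Big)\,.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:J0}
For completeness, we recall a standard argument for \eqref{eq:J0}. The bound $1$ follows from $J_0(y)=\frac1{2\pi}\int_{-\pi}^\pi\e^{\ii y\sin\theta}\dd\theta$, and it settles the case $y\le1$. By Bessel's equation, $w(y)\coloneqq\sqrt y\,J_0(y)$ satisfies $w''+qw=0$ with $q(y)\coloneqq1+\frac1{4y^2}$. Hence $E\coloneqq(w')^2+qw^2$ has the derivative $q'w^2\le0$. The alternating power series show that $\frac34\le J_0(1)\le\frac45$ and $-\frac12\le J_0'(1)\le0$. For $y\ge1$ we thus get $y\,J_0(y)^2\le E(y)\le E(1)\le\frac4{25}+\frac45<1$.
\end{remark}

\section{Comparison with the earlier approaches}\label{sec:comparison}

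The proof of \eqref{eq:KPT} in \cite{KPT} starts from a general error estimate \cite[Theorem~4.1]{KPT}, taken from \cite{KPT22}, which leads to the quantity
\begin{equation}\label{eq:E1}
\max_{|v|\le N/2}\bigg|1-\int_{v-L/2}^{v+L/2}\hat\varphi_{\mathrm{cKB}}(u)\dd u\bigg|\,.
\end{equation}
The transform $\hat\varphi_{\mathrm{cKB}}$ is taken from a table, and the integral is split. The inner part is evaluated in terms of the modified Struve function $\mathbf L_0$ and the sine integral, and the outer part is bounded by a separate lemma on differences of $\sinc$ functions. Two further inequalities, one involving $I_0-\mathbf L_0$ and one for $\frac{\e^\beta}{\beta(I_0(\beta)-1)}$, are supported by a plot and by numerical experiments. None of these ingredients occurs above. The cancellation between exponentially large terms, which there appears as $I_0-\mathbf L_0$, is here carried out exactly by the sampling theorem.

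\begin{remark}
The Fourier transform of $R_{\mathrm{cKB},m}f$ is the integral in \eqref{eq:E1} multiplied by the $L$-periodic continuation of $\hat f$. Hence the error also has components in the shifted bands $nL+\big[-\frac N2,\frac N2\big]$, $n\in\Z\setminus\{0\}$. These are not measured by \eqref{eq:E1}, and they are not estimated in the proof of the general bound given in \cite[Theorem~2.1]{KPTremarks}. Since \eqref{eq:identity} is an identity for the whole error, our proof includes them without extra work.
\end{remark}

\begin{remark}
For Knab's window function, the tail is estimated in \cite[Section~1]{CZ} by the Cauchy--Schwarz inequality. Applied to \eqref{eq:identity}, this would introduce the factor $\big(\sum_{k}|f(\frac kL)|^2\big)^{1/2}=\sqrt{N(1+\lambda)}\,\|f\|_{L^2(\R)}$, which is too large to give \eqref{eq:KPT} for fixed $m$ and $\lambda\to\infty$. This is the reason for treating the series $A$ and $B$ separately.
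\end{remark}

\begin{remark}
Lemma~\ref{lem:identity} uses that $I_0$ is even, so that the square root in $\varphi_{\mathrm{cKB}}$ causes no branch point. It does not apply in this form to the $\sinh$-type window function. The estimate for that window function, which \cite{KPT} quotes from \cite{KPT22} and which is revised in \cite[Theorem~4.2]{KPTremarks}, is not considered here.
\end{remark}

Altogether, \eqref{eq:KPT} follows from one average of Shannon's formula, one summation by parts, and the decay of $J_0$. For $\lambda\ge\frac1{m-1}$ the same steps show that the uniform error is at most an absolute constant times $\sqrt N\,\e^{-m\pi\lambda/(1+\lambda)}\,\|f\|_{L^2(\R)}$.

\end{document}
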